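# SHARP REGRET FRONTIERS FOR WINDOW-SAFE ONLINE ROUTING AT EVERY FALLBACK MARGIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online router that sees all current rewards and safety pressures must still decide when to spend its safety budget. Against comparators that repay their pressure within $W$ rounds, the minimax weighted cost is known to be $\Theta(\sqrt{WT})$ when the fallback margin $\sigma$ and the violation weight $\gamma$ both equal $1/2$. We determine this cost, up to universal constants, for every $\sigma\ge0$, every $\gamma>0$, and every number of constraints. In particular, the $\sqrt{WT}$ rate needs no margin. The cost depends on $\sigma$ and $\gamma$ only through $m=\min\{\gamma,1/\sigma\}$. For large $m$, it grows as $\sqrt{\log m}$ with one constraint and linearly with two or more. A deterministic barrier controller attains these rates with one route optimization per round. We also show that, at constant margin, not knowing the window costs a factor $\Theta(\sqrt{\log W})$.

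## 1 INTRODUCTION

A route earns a reward and loads resources whose long-run use is limited. Anonymous (2027) studies this tension in the *exact-L1 game*, where the learner sees the exact value of every current candidate. Its comparator chooses routes in hindsight but must repay its pressure within windows of $W$ rounds. The main theorem of that paper gives minimax cost $\Theta(\sqrt{WT})$ for $2\le W\le T$.

The theorem makes three assumptions. A fallback action repays at least $1/2$ in every constraint on every round, violation has weight $1/2$, and $W$ is known. Under the normalization of the game, the first assumption also allows at most four constraints. We ask: *which of these assumptions affect the attainable cost, and by how much?*

Virtual-queue analysis leaves large gaps. For margin $\sigma$ and weight $\gamma$ it gives a leading term $\sqrt{\gamma WT/\sigma}$, and without a margin it gives $W^{1/3}T^{2/3}$. Table 1 compares these bounds with the true orders.

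**Table 1: Weighted cost, before truncation at the trivial bound.** The first earlier bound is the drift-plus-penalty rate of Liang & Modiano (2017). The others are from Anonymous (2027).

| Setting | Earlier bound | This paper |
|---|---|---|
| $\sigma=0,\ \gamma=1/2$ | $O(W^{1/3}T^{2/3})$ | $\Theta(\sqrt{WT})$ |
| $\sigma>0,\ \gamma=1/2$ | $O(\sqrt{WT/\sigma}+1/\sigma)$ | $\Theta(\sqrt{WT})$ |
| $\sigma=1/2,\ \gamma<1$ | $O(\sqrt{\gamma WT})$ | $\Theta(\gamma\sqrt{WT\log(e/\gamma)})$ |
| One constraint, $\gamma=1/\sigma$ | $O(\sqrt{WT}/\sigma+\sigma^{-2})$ | $\Theta(\sqrt{WT\log(e/\sigma)})$ |
| $\sigma=\gamma=1/2$, all $W$ at once | $O(W\sqrt T)$ | $\Theta(\sqrt{WT\log W})$ |

**Contributions.** **(i)** We characterize the minimax cost jointly in the horizon, window, margin, violation weight, and number of constraints (Theorem 1). **(ii)** We give a controller whose pathwise certificate needs no margin, is dimension-free, and covers all window partitions at once (Theorem 2). **(iii)** We determine the price of an unknown window (Theorem 3).

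## 2 RELATED WORK

Three lines of work bear on these results: window benchmarks, constraints without a margin, and adaptation to unknown parameters.

**(1) Lookahead and window benchmarks.** The closest work is Anonymous (2027), whose game we adopt. The benchmark goes back to the lookahead policies of Neely (2010). Liang & Modiano (2017) prove regret $O(WT/\nu)$ and backlog $O(\sqrt{T(W+\nu)})$ for drift-plus-penalty with parameter $\nu$. Their faster tracking algorithm requires a fixed finite set of event types. Liakopoulos et al. (2019) study window constraints for static comparators.

Braverman et al. (2025) obtain $\widetilde\Theta(T/\sqrt W+\sqrt{WT})$ for single-resource bandits. Braverman et al. (2026) obtain $O(D\sqrt{\log F})$ for fractional allocation against $F$ experts whose spending stays within $D$ of a schedule. Both papers assume a bounded reward-to-cost ratio. We make no such assumption, and our comparator class can have $\log F$ of order $T$. Our lower bounds build on the random-walk construction of Braverman et al. (2025) and Anonymous (2027). The new rates come from a multiplicative walk and from a walk that changes the direction of a large price vector.

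**(2) Constraints without a margin.** Stradi et al. (2025) compete with per-round spending plans, at a cost inversely proportional to the smallest planned budget. Exponential prices avoid Slater-type constants in several other models, with logarithmic factors in the bounds (Feng et al., 2022; Sinha & Vaze, 2024; Yu et al., 2026). We borrow exponential pricing and, like Yu et al., subtract a drift from the queue. Our price additionally diverges at a finite barrier. The rule can be viewed as an approachability strategy (Blackwell, 1956). Response-based approachability (Bernstein & Shimkin, 2015) would track regret by solving the hindsight problem on each block of a known partition. We replace that regret coordinate by a function of the remaining slack.

**(3) Adaptation.** Tradeoffs in which one error is exponentially small and the other grows by a square-root logarithm are familiar from unconstrained prediction (Kapralov & Panigrahy, 2011; McMahan & Orabona, 2014). Our unknown-window learner combines defensive forecasting (Vovk et al., 2005) with a mixture of rebalancing strategies in the spirit of Cover (1991). Fixed-point dual updates appear in Dai et al. (2025), and Braverman et al. (2026) also choose prices and actions jointly.

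## 3 FALLBACK MARGINS AND THE MINIMAX FRONTIER

### 3.1 The Exact-L1 Game with a General Margin

Unmarked norms are Euclidean and logarithms are natural. Fix a number of constraints $K\ge1$ and a margin $0\le\sigma\le K^{-1/2}$.

In round $t=1,\dots,T$, the learner sees a finite set $\mathcal X_t$ of candidates, with rewards $r_t(x)\in[0,1]$ and pressures $g_t(x)\in\mathbb R^K$ satisfying $\|g_t(x)\|\le1$. A fallback $0\in\mathcal X_t$ satisfies $g_t(0)\preceq-\sigma\mathbf 1$. The learner then executes one $x_t\in\mathcal X_t$. Candidates and values may depend on earlier executed actions, which covers endogenous inventories. Put

$$Q_t=\sum_{i<t}g_i(x_i),\qquad \mathrm{Viol}=\|[Q_{T+1}]_+\|.$$

**Definition 1 (Window-safe comparators).** A sequence $y_t\in\mathcal X_t$ is *$W$-safe* if its rounds can be partitioned into consecutive blocks $B$ of length at most $W$ with $\sum_{t\in B}g_t(y_t)\preceq0$. Let

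$$\mathrm{Reg}_W=\max_{y\ W\text{-safe}}\ \sum_{t=1}^T\big(r_t(y_t)-r_t(x_t)\big).$$

**Definition 2 (Minimax cost).** For $\gamma>0$,

$$\mathfrak M^K_{T,W}(\gamma,\sigma)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\big[[\mathrm{Reg}_W]_++\gamma\,\mathrm{Viol}\big].$$

Anonymous (2027) takes $\gamma=\sigma=1/2$ and fixes the standard partition into blocks of length $W$. Our upper bounds allow every partition. Our lower bounds use only the standard partition and oblivious instances of that paper's routing model. All results therefore hold under either convention.

### 3.2 The Frontier in All Parameters

**Theorem 1 (Minimax cost at every margin and weight).** *Let $m=\min\{\gamma,1/\sigma\}$, with $1/0=\infty$, and define*

$$\psi_K(m)=\begin{cases}m\sqrt{\log(e/m)},&m<1,\\ \sqrt{\log(em)},&m\ge1,\ K=1,\\ m,&m\ge1,\ K\ge2.\end{cases}$$

*There is a universal $c>0$ such that, for all $K\ge1$, $2\le W\le T$, $\gamma>0$, and $0\le\sigma\le K^{-1/2}$,*

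$$c\ \le\ \frac{\mathfrak M^K_{T,W}(\gamma,\sigma)}{\min\big\{\min(1,m)\,T,\ \psi_K(m)\sqrt{WT}\big\}}\ \le\ 20.$$

*The upper bound is attained pathwise by a deterministic learner.*

The parameter $m$ is the cheaper of two ways to handle a unit of excess pressure: pay $\gamma$ for it, or spend $1/\sigma$ rounds on fallback. The lower bound is proved in Appendix A and the upper bound in Appendices B and C.

The separation between one and two constraints comes from a threshold in the violation budget.

**Proposition 1 (Two-constraint threshold).** *Let $K\ge2$ and $2\le W\le T$. If a learner has $\mathbb E\,\mathrm{Viol}\le\sqrt{WT}/96$ on every instance, then its worst-case expected regret is at least $\frac1{48}\min\{T,\sqrt{WT}/(4\sigma)\}$.*

Thus, at $\sigma=0$, a violation budget of $\sqrt{WT}/96$ forces linear regret. Corollary 1 below shows that a budget of $7\sqrt{WT}$ already permits regret below $\sqrt{WT}$ when $W\le T/400$.

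## 4 BARRIER ROUTING: FROM SLACK TO A CERTIFICATE

### 4.1 A Controller That Prices Remaining Slack

For $\eta>0$ and $s>0$, define

$$\rho(s)=\frac1{e^{\eta s}-1},\qquad \Phi(s)=-\frac1\eta\log(1-e^{-\eta s})=\frac1\eta\log(1+\rho(s)).$$

Then $\Phi>0$ and $\Phi'=-\rho$. The price $\rho$ is exponentially small when the slack $s$ is large, and it diverges as $s\downarrow0$. The controller has two modes.

- **Vector mode** (any $K$): $N(Q)=\sqrt{\eta^{-2}+\|[Q]_+\|^2}-\eta^{-1}$ and $\beta=5\eta W$.
- **Scalar mode** ($K=1$): $N(Q)=Q$ and $\beta=0$.

**Algorithm 1 (Barrier Routing).** Given $\eta$ and an initial slack $s_1>0$, in each round $t$:

1. Compute $s_t=s_1+\beta(t-1)-N(Q_t)$ and $\lambda_t=\rho(s_t)\nabla N(Q_t)$.
2. Execute any $x_t\in\arg\max_{x\in\mathcal X_t}\{r_t(x)-\lambda_t^\top g_t(x)\}$.

Step 2 is the route optimization that a virtual-queue controller also solves. Only the price differs.

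### 4.2 A Certificate Without a Margin

**Theorem 2 (Barrier certificate).** *Let $\sigma\ge0$ and $0<\eta\le1/(20W)$. On every realized path, $s_t>0$ for all $t\le T+1$. For every $\tau\le T$ and every $W$-safe sequence $y_{1:\tau}$, the gap $R_\tau=\sum_{t\le\tau}(r_t(y_t)-r_t(x_t))$ satisfies:*

*(a) in vector mode,*
$$R_\tau+\Phi(s_{\tau+1})\le\Phi(s_1),\qquad \|[Q_{\tau+1}]_+\|\le s_1+\eta^{-1}+5\eta W\tau;$$

*(b) in scalar mode,*
$$R_\tau+\Phi(s_{\tau+1})\le\Phi(s_1)+5\eta W\tau,\qquad [Q_{\tau+1}]_+\le s_1.$$

Prices near the barrier can move arbitrarily fast, so comparator debt cannot be bounded by their variation in the usual way. The proof in Appendix B divides each round's inequality by its own price. It then restores a single price for the whole block, chosen by the mean value theorem.

### 4.3 The Attainable Frontier

**Corollary 1 (Two operating curves).** *Let $1\le\ell\le T/(400W)$ and $\eta=\sqrt{\ell/(WT)}$.*

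*(a) Vector mode with $s_1=\ell/\eta$ gives $\mathrm{Reg}_W\le2e^{-\ell}\sqrt{WT}$ and $\mathrm{Viol}\le7\sqrt{\ell WT}$.*

*(b) Scalar mode with $s_1=e^{-\ell}/\eta$ gives $\mathrm{Reg}_W\le7\sqrt{\ell WT}$ and $\mathrm{Viol}\le e^{-\ell}\sqrt{WT}$.*

Neither curve uses the margin. A positive margin is needed only to erase the remaining violation at the end.

**Corollary 2 (Zero violation).** *For $\sigma>0$ and $2\le W\le T$, the minimax value of $\mathbb E[\mathrm{Reg}_W]_+$ among learners that always have $\mathrm{Viol}=0$ is $\Theta(\min\{T,\psi_K(1/\sigma)\sqrt{WT}\})$.*

## 5 UNKNOWN REPAYMENT WINDOWS

An auditor may choose the window after the run. A single trajectory must then be compared with every window class.

**Theorem 3 (Price of an unknown window).** *There are universal $c,C>0$ with the following properties.*

*(a) If $\sigma>0$, a deterministic learner that is not given $W$ guarantees $\mathrm{Viol}=0$ and, simultaneously for all $1\le W\le T$,*
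$$\mathrm{Reg}_W\le C\sigma^{-1}\sqrt{WT\log(2W)}.$$

*(b) Fix any admissible $K,\sigma$ and any $A\ge1$. Suppose a learner has $\mathbb E[\mathrm{Reg}_2]_+\le A\sqrt T$ and $\mathbb E\,\mathrm{Viol}\le A\sqrt T$ on every instance. Then, for each $W$ with $CA^4\le W\le T$,*
$$\sup_{\text{instances}}\mathbb E\,\mathrm{Reg}_W\ge c\min\{T,\sqrt{WT\log W}\}.$$

The proofs are in Appendices D and E. In the original game $\gamma=\sigma=1/2$, the rate $\sqrt{WT}$ is therefore attainable for each window separately, but not for all windows together.

## 6 DISCUSSION AND CONCLUSION

At constant violation weight, the fallback margin has no effect on the order of the minimax cost. It matters only when violation is expensive, and then one constraint and two constraints behave very differently. Knowledge of the window matters even at constant margin.

These results assume exact decision-time values and do not address surrogate error. The hard instances use pressure matrices with entries of both signs, as the game permits, so subclasses with nonnegative matrices may be easier. For Theorem 3(a), we claim neither an efficient implementation nor optimal dependence on $\sigma$.

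# Appendix

**Roadmap.** Appendix A proves Proposition 1 and the lower half of Theorem 1. Appendix B proves the certificate, and Appendix C derives the upper half of Theorem 1 and both corollaries. Appendices D and E prove Theorem 3.

## A MINIMAX LOWER BOUNDS

Put $n=\lfloor W/2\rfloor\ge W/3$ and $J=\lfloor T/W\rfloor\ge T/(2W)$. Let $\xi_1,\dots,\xi_J$ be independent uniform signs, drawn before play.

### A.1 From a price martingale to an instance

Let $p_0,\dots,p_J\in\mathbb R^K_+$ be a martingale for the filtration of the signs. Let $d_j\in\mathbb R^K$ depend only on $\xi_1,\dots,\xi_{j-1}$. Assume that, for all $j$,

$$\sigma\|p_j\|_1\le\tfrac12,\qquad\|d_j\|\le1,\qquad|p_{j-1}^\top d_j|\le\tfrac12,\qquad|p_j^\top d_j|\le\tfrac12.\tag{1}$$

Assign a price $p(t)$ to each round. In the $j$th standard block, it is $p_{j-1}$ for the first $n$ rounds and $p_j$ afterwards. After round $JW$ it is $p_J$.

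Write actions as (reward, pressure) pairs. Every round offers the fallback $(0,-\sigma\mathbf 1)$ and a neutral route $(\frac12,0)$. Rounds in block $j$ also offer the two routes

$$\big(\tfrac12+p(t)^\top d_j,\ d_j\big),\qquad\big(\tfrac12-p(t)^\top d_j,\ -d_j\big).$$

By (1), each sign sequence gives a valid oblivious instance. To realize it in the model $g_t(x)=M_tx-b_t$ of Anonymous (2027), use parallel edges that consume no inventory. Set $b_t=\sigma\mathbf 1$, and give a route of pressure $g$ the column $g+\sigma\mathbf 1$.

**Lemma 1.** *Let $\Gamma=n\sum_{j=1}^J|(p_j-p_{j-1})^\top d_j|$. Some comparator that is safe on the standard partition earns $T/2+\Gamma$. A learner with worst-case expected violation $V$ satisfies*

$$\mathbb E\sum_tr_t(x_t)\le T/2+V\,\mathbb E\|p_J\|.\tag{2}$$

*Hence its worst-case expected regret $R$ satisfies $R+V\,\mathbb E\|p_J\|\ge\mathbb E\Gamma$. If $\mathbb E\|p_J\|\le\gamma$, then $\mathfrak M^K_{T,W}(\gamma,\sigma)\ge\frac12\mathbb E\Gamma$.*

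*Proof.* In block $j$, the comparator takes pressure $\mp d_j$ for $n$ rounds and then $\pm d_j$ for $n$ rounds, with the better sign. It takes the neutral route on all other rounds. Every block has zero total pressure, and the total reward is $T/2+\Gamma$.

By (1), every action satisfies $r_t(x)\le\frac12+p(t)^\top g_t(x)$. If $p(t)=p_j$ by the assignment above, then $g_t(x_t)$ depends only on $\xi_1,\dots,\xi_j$ and the learner's independent randomness. The martingale property gives $\mathbb E[p(t)^\top g_t(x_t)]=\mathbb E[p_J^\top g_t(x_t)]$. Sum over $t$ and use $p_J^\top Q_{T+1}\le\|p_J\|\,\mathrm{Viol}$. Conditioning on the signs yields (2).

Finally, the learner's worst-case cost is at least $\max\{R,\gamma V\}\ge(R+\gamma V)/2$. □

### A.2 A multiplicative walk

Use only the first coordinate, and treat $p_j,d_j$ as scalars. Set

$$\ell=1+|\log m|,\qquad\theta=\min\{\tfrac12,\sqrt{\ell/(2J)}\},\qquad P=\max\{1,m\}\le1/\sigma.$$

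Start at $p_0=m/12$. Let $p_j=p_{j-1}(1+\theta\xi_j)$ if $p_{j-1}<P/3$, and $p_j=p_{j-1}$ otherwise. Take $d_j=\min\{1,1/(3p_{j-1})\}$.

Then $p_j\le P/2$ and $p_jd_j\le\frac32p_{j-1}d_j\le\frac12$, so (1) holds. Also $\mathbb Ep_J=m/12\le\gamma$, and

$$\mathbb E\Gamma=n\theta\sum_{j=0}^{J-1}a_j,\qquad a_j=\mathbb E\big[\min\{p_j,\tfrac13\}\,\mathbf 1\{p_j<P/3\}\big].$$

*Case $m<1$.* We have $\mathbb Ep_j^2\le p_0^2(1+\theta^2)^J\le p_0^2\sqrt{e/m}$. Therefore

$$\mathbb E[p_j\mathbf 1\{p_j\ge\tfrac13\}]\le3\,\mathbb Ep_j^2\le p_0\sqrt{em}/4\le p_0/2.$$

Since $\mathbb Ep_j=p_0$, this gives $a_j\ge m/24$.

*Case $m\ge1$.* Markov's inequality gives $\Pr(p_j\ge m/3)\le1/4$. Moreover,

$$\mathbb E[1/p_j]\le p_0^{-1}(1-\theta^2)^{-J}\le(12/m)e^{2J\theta^2}\le12e<33.$$

So $\Pr(p_j\le1/132)\le1/4$, and $a_j\ge1/264$.

In both cases $a_j\ge\min(1,m)/264$. Since $nJ\theta\ge\min\{T/12,\sqrt{\ell WT}/6\}$, Lemma 1 proves the lower bound in the first two cases of Theorem 1.

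### A.3 A walk in the direction of the price

Let $K\ge2$ and use the first two coordinates. Put $\theta=1/(4\sqrt J)$ and $S_0=0$. Let $S_j=S_{j-1}+\theta\xi_j$ if $|S_{j-1}|<1/2$, and $S_j=S_{j-1}$ otherwise. Then $|S_j|\le3/4$ and

$$\Pr(|S_j|\ge\tfrac12)\le4\,\mathbb ES_j^2\le4J\theta^2=\tfrac14.$$

For any $0<P\le\min\{1/(4\sigma),2\sqrt J\}$, set

$$p_j=P(1+S_j,\ 1-S_j),\qquad d_j=\tfrac12(1-S_{j-1},\ -1-S_{j-1}).$$

Then $\|p_j\|_1=2P$, $\|d_j\|\le1$, $p_{j-1}^\top d_j=0$, and $p_j^\top d_j=P(S_j-S_{j-1})$. Since $P\theta\le1/2$, condition (1) holds. Lemma 1 gives

$$R+2PV\ge\mathbb E\Gamma\ge\tfrac34nJP\theta\ge P\sqrt{WT}/24.\tag{3}$$

Note that $2\sqrt J\cdot\sqrt{WT}\ge T$. The choice $P=\min\{m/4,2\sqrt J\}$ has $\mathbb E\|p_J\|\le\gamma$, and proves the lower bound in the third case of Theorem 1.

If $V\le\sqrt{WT}/96$, then (3) gives $R\ge P\sqrt{WT}/48$. The largest admissible $P$ proves Proposition 1. □

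## B PROOF OF THE BARRIER CERTIFICATE

Let $H=\eta$ in vector mode and $H=0$ in scalar mode. In both modes $N(0)=0$, $\nabla N\succeq0$, $\|\nabla N\|\le1$, and $\nabla N$ is $H$-Lipschitz. In vector mode, the last property holds because $\nabla N$ is the $1$-Lipschitz map $Q\mapsto[Q]_+$ followed by $z\mapsto z/\sqrt{\eta^{-2}+\|z\|^2}$, whose Jacobian has norm at most $\eta$.

Abbreviate $v_t=\nabla N(Q_t)$, $\rho_t=\rho(s_t)$, $\Phi_t=\Phi(s_t)$, $g_t=g_t(x_t)$, and $h_t=g_t(y_t)$. Smoothness of $N$ gives

$$s_t-s_{t+1}\le v_t^\top g_t+H/2-\beta.\tag{4}$$

**Step 1: the barrier is never crossed.** Suppose $s_t>0$. The fallback has a nonnegative score, so $\rho_tv_t^\top g_t\le r_t(x_t)\le1$. Since $\beta\ge H/2$, inequality (4) gives $s_t-s_{t+1}\le u$, where $u=\min\{1,1/\rho_t\}$. By convexity, $e^{\eta u}-1\le u(e^\eta-1)$. Hence

$$\frac{1-e^{-\eta s_{t+1}}}{1-e^{-\eta s_t}}\ge1-\rho_t(e^{\eta u}-1)\ge2-e^\eta\ge e^{-2\eta},$$

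where the last step uses $\eta\le1/20$. By induction, for all $t\le T$,

$$s_{t+1}>0,\qquad\Phi_{t+1}\le\Phi_t+2.\tag{5}$$

In particular, $N(Q_{\tau+1})<s_1+\beta\tau$. This gives both violation bounds, since $\|[Q]_+\|\le N(Q)+\eta^{-1}$ in vector mode.

**Step 2: one comparator block.** Fix a block $B=\{a,\dots,b-1\}$ of length $L\le W$ with $\sum_Bh_t\preceq0$. Define

$$D_t=\min\{1,\ \rho_tv_t^\top(h_t-g_t)\}.$$

The choice of $x_t$ and the range of the rewards give $-1\le r_t(y_t)-r_t(x_t)\le D_t$. Therefore

$$|D_t|\le\min\{1,2\rho_t\}.\tag{6}$$

Since $v_a\succeq0$ and $\|v_t-v_a\|\le H(t-a)$,

$$\sum_Bv_t^\top h_t\le\sum_B(v_t-v_a)^\top h_t\le HL(L-1)/2.$$

Combining this with (4) and $D_t/\rho_t\le v_t^\top(h_t-g_t)$ yields

$$\sum_BD_t/\rho_t\le s_b-s_a-L(\beta-HL/2).\tag{7}$$

By the mean value theorem, some $\bar s$ between $s_a$ and $s_b$ satisfies $\Phi_a-\Phi_b=\bar\rho\,(s_b-s_a)$, where $\bar\rho=\rho(\bar s)$. Multiplying (7) by $\bar\rho$ gives

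$$\sum_BD_t\le\Phi_a-\Phi_b+\sum_BD_t\Big(1-\frac{\bar\rho}{\rho_t}\Big)-\bar\rho L\Big(\beta-\frac{HL}2\Big).\tag{8}$$

**Step 3: vector mode.** By the definition of $\rho$,

$$1-\bar\rho/\rho_t=\bar\rho\,e^{\eta s_t}\big(e^{\eta(\bar s-s_t)}-1\big).$$

By (6), $|D_t|e^{\eta s_t}=|D_t|(1+1/\rho_t)\le3$.

The slack changes by at most $1+\beta\le5/4$ per round. Thus $\eta|\bar s-s_t|\le\frac54\eta W\le\frac1{16}$, and so $|e^{\eta(\bar s-s_t)}-1|\le\frac32\eta W$.

Each summand on the right of (8) is therefore at most $\frac92\bar\rho\,\eta W$. Since $\beta-HL/2\ge\frac92\eta W$, the last term of (8) absorbs them all. Hence $\sum_BD_t\le\Phi_a-\Phi_b$, and summing over blocks proves (a).

**Step 4: scalar mode.** We claim that $\sum_BD_t\le\Phi_a-\Phi_b+5\eta WL$. If $\Phi_a-\Phi_b\ge L$, this follows from $D_t\le1$.

Otherwise, (5) gives, for $a\le t\le t'\le b$,

$$-2L\le\Phi_t-\Phi_{t'}\le2(t-a)+(\Phi_a-\Phi_b)+2(b-t')\le3L.$$

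Because $\Phi(\bar s)$ lies between $\Phi_a$ and $\Phi_b$, we get $|\Phi(\bar s)-\Phi_t|\le3L$. Also $|\bar s-s_t|\le L$. The identity $\rho(s)=e^{\eta(\Phi(s)-s)}$ now gives

$$|1-\bar\rho/\rho_t|\le e^{4\eta L}-1\le5\eta L.$$

Substituting into (8), with $|D_t|\le1$ and $\beta=H=0$, proves the claim. Summing over blocks proves (b). □

## C PROOF OF THE ATTAINABLE FRONTIER

**Proof of Corollary 1.** The assumptions give $\eta W\le1/20$, $\eta^{-1}\le\sqrt{WT}$, and $\ell/\eta=\eta WT=\sqrt{\ell WT}$. The initial potentials satisfy

$$\Phi(\ell/\eta)\le\frac1{\eta(e^\ell-1)}\le\frac{2e^{-\ell}}\eta,\qquad\Phi(e^{-\ell}/\eta)\le\frac{\log(1+e^\ell)}\eta\le\frac{2\ell}\eta.$$

Substitute into Theorem 2. The same bounds hold at every $\tau\le T$. □

**Final repayment.** Let $(R,V)$ be either pair of bounds in Corollary 1, and suppose $\sigma>0$. Run the controller for $\tau=[T-\lceil V/\sigma\rceil]_+$ rounds, and use fallback afterwards. The final violation is zero, because $Q_{\tau+1}\preceq V\mathbf 1$ and $Q_1=0$.

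The comparator blocks completed by round $\tau$ contribute at most $R$ to regret. At most $W+V/\sigma$ rounds remain, and each contributes at most $1$. The cost is therefore at most $R+V/\sigma+W$.

Without repayment, the cost is at most $R+\gamma V$. So, for every $\sigma\ge0$, cost $R+mV+W$ is attainable.

**Upper half of Theorem 1.** Always using fallback costs at most $T$. Always maximizing the current reward costs at most $\gamma T$. Hence the minimax cost is at most $\min(1,\gamma)T=\min(1,m)T$.

Let $\ell=1+|\log m|$ in the first two cases of the theorem, and $\ell=1$ in the third. If $\ell W>T/400$, then $\min(1,m)T\le20\,\psi_K(m)\sqrt{WT}$ and we are done. Otherwise Corollary 1 applies, and $W\le\sqrt{WT}$.

- If $m<1$, then $m=\gamma$. Part (a) gives $R+\gamma V\le8m\sqrt{\ell WT}$.
- If $m\ge1$ and $K=1$, part (b) gives $R+mV+W\le9\sqrt{\ell WT}$.
- If $m\ge1$ and $K\ge2$, part (a) gives $R+mV+W\le9m\sqrt{WT}$.

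Together with Appendix A, this proves Theorem 1. □

**Proof of Corollary 2.** Take $\gamma=1/\sigma\ge1$. The bounds above are then attained by final repayment or by always using fallback, and both have zero violation. Conversely, the cost of a zero-violation learner is $\mathbb E[\mathrm{Reg}_W]_+$, so the lower half of Theorem 1 applies. □

## D UNKNOWN-WINDOW UPPER BOUND

Let $U=\{u\in\mathbb R^K_+:\|u\|\le1\}$. We first build a quantity that grows whenever a price sequence in $U$ fluctuates at any time scale. We then choose prices so that this growth is credited to the learner.

**Step 1: accounts at every lag.** Let $u_1,u_2,\dots\in U$. For each lag $1\le k\le T$ and offset $1\le o\le k$, set $X^{k,o}_t=1$ for $t\le o$. For $i\in\{o,o+k,\dots\}$ and $i<t\le i+k$, set

$$X_t^{k,o}=X_i^{k,o}\big(1-\tfrac14u_i^\top(u_t-u_i)\big).$$

The accounts stay positive because $|u_i^\top(u_t-u_i)|\le1$. Put

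$$X_t=\sum_{k=1}^T\frac1{k^2(k+1)}\sum_{o=1}^kX_t^{k,o}.$$

Then $X_1\le1$, and there are continuous vector-valued maps $F_t$ with

$$X_{t+1}-X_t=F_t(u_1,\dots,u_t)^\top(u_{t+1}-u_t).\tag{9}$$

Write $\delta=u_t-u_i$ and $z=-\frac14u_i^\top\delta$. Then $z=\frac18(\|\delta\|^2+\|u_i\|^2-\|u_t\|^2)$, $|z|\le\frac14$, and $z^2\le\|\delta\|^2/16$. Hence

$$\log(1+z)\ge z-z^2\ge\tfrac1{16}\|\delta\|^2+\tfrac18(\|u_i\|^2-\|u_t\|^2).$$

Along each account, the last term telescopes to at least $-1/8$. Fix $\tau$ and let $\Sigma_k=\sum_{i=1}^{\tau-k}\|u_{i+k}-u_i\|^2$. Each index $i$ belongs to exactly one offset, so Jensen's inequality over the offsets gives

$$X_{\tau+1}\ge\frac1{k(k+1)}\exp\Big(\frac{\Sigma_k}{16k}-\frac18\Big).$$

Write $X=X_{\tau+1}$. For $k<W$, it follows that

$$\Sigma_k\le16k\log(2W^2X)\le16k\big(\log(2W^3)+X/W\big).\tag{10}$$

**Step 2: comparator debt.** Let $y$ be $W$-safe and $h_t=g_t(y_t)$. Consider a block $B\subseteq\{1,\dots,\tau\}$ of its partition, and let $\bar u\succeq0$ be the mean of $u_t$ on $B$. Then

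$$\sum_Bu_t^\top h_t\le\sum_B\|u_t-\bar u\|\le\frac2{|B|}\sum_{k=1}^{|B|-1}\ \sum_{i:\,i,i+k\in B}\|u_{i+k}-u_i\|.$$

Bound $1/|B|$ by $1/k$, sum over blocks, and apply Cauchy–Schwarz. A block cut by $\tau$ contributes at most $W$. Using (10) and $\sum_{k<W}k^{-1/2}\le2\sqrt W$, we obtain

$$\sum_{t\le\tau}u_t^\top h_t\le W+\sum_{k<W}\frac2k\sqrt{T\Sigma_k}\le W+16\sqrt{WT\log(2W^3)}+16\sqrt{TX}.\tag{11}$$

**Step 3: choosing prices.** Extend $r_t$ and $g_t$ linearly to distributions on $\mathcal X_t$. In round $t$, the learner selects $u_t\in U$ and a distribution $\pi_t$. With $\bar Q_t=\sum_{i<t}g_i(\pi_i)$, it requires that:

1. $\pi_t$ maximizes $\pi\mapsto\sigma r_t(\pi)-u_t^\top g_t(\pi)$;
2. $u_t$ maximizes $u\mapsto u^\top\big(\bar Q_t+g_t(\pi_t)+\sqrt T\,F_t(u_1,\dots,u_t)\big)$ over $U$.

By Kakutani (1941), a correspondence from a nonempty compact convex Euclidean set to itself has a fixed point if it has a closed graph and nonempty convex values. Both objectives above are linear in the maximizing variable, with coefficients continuous in $(u_t,\pi_t)$. The product of their argmax sets is therefore such a correspondence, and the required pair exists. It does not depend on $W$.

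Fix $\tau$ and any $u\in U$. For the analysis only, continue the sequence $u_1,\dots,u_\tau$ by $u_{\tau+1}=u$. Condition 2 and (9) give, for $t\le\tau$,

$$(u_{t+1}-u_t)^\top\bar Q_{t+1}\le-\sqrt T\,(X_{t+1}-X_t).$$

Summation by parts yields

$$u^\top\bar Q_{\tau+1}\le\sum_{t\le\tau}u_t^\top g_t(\pi_t)+\sqrt T\,(1-X).$$

Condition 1 gives $\sigma(r_t(y_t)-r_t(\pi_t))+u_t^\top g_t(\pi_t)\le u_t^\top h_t$. Combine these inequalities with (11), and use $16\sqrt X+1-X\le65$:

$$\sigma\sum_{t\le\tau}\big(r_t(y_t)-r_t(\pi_t)\big)+u^\top\bar Q_{\tau+1}\le16\sqrt{WT\log(2W^3)}+W+65\sqrt T.\tag{12}$$

**Step 4: deterministic rounding.** Let $z_t(x)=(r_t(x),g_t(x))$ and $E_t=\sum_{i<t}(z_i(x_i)-z_i(\pi_i))$. Execute an action $x_t$ with $E_t^\top(z_t(x_t)-z_t(\pi_t))\le0$. One exists because this expression has mean zero under $\pi_t$.

Then $\|E_{t+1}\|^2\le\|E_t\|^2+5$. Since $\|(-\sigma,u)\|\le\sqrt2$, replacing $\pi_t$ by $x_t$ changes the left side of (12) by at most $\sqrt{10T}$. Step 3 holds for every sequence of candidate sets, including sets that depend on the executed actions. Maximizing over $u\in U$ gives, for every $\tau$,

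$$\sigma\sum_{t\le\tau}\big(r_t(y_t)-r_t(x_t)\big)+\|[Q_{\tau+1}]_+\|\le16\sqrt{WT\log(2W^3)}+W+69\sqrt T.\tag{13}$$

**Step 5: stopping.** Let $\tau\in\{0,\dots,T\}$ be the first time with $\|[Q_{\tau+1}]_+\|+2>\sigma(T-\tau)$. Use fallback after round $\tau$.

If $\tau=0$, the violation is zero. Otherwise, minimality of $\tau$ gives

$$\|[Q_{\tau+1}]_+\|\le\|[Q_\tau]_+\|+1\le\sigma(T-\tau+1)-1\le\sigma(T-\tau),$$

so the violation is again zero.

The fallback rounds add at most $T-\tau<(\|[Q_{\tau+1}]_+\|+2)/\sigma$ to regret. Thus $\sigma\,\mathrm{Reg}_W$ is at most the right side of (13) plus $2$. This proves Theorem 3(a). □

## E UNKNOWN-WINDOW LOWER BOUND

We use the construction of Appendix A.1 on the first coordinate. Assume $W\ge3$ and put

$$k=\max\big\{2,\ \lceil\sqrt{12J/\log W}\,\rceil\big\}.$$

Let $Z_j$ be the simple random walk started at $k$ and absorbed at $0$ and $2k$. Set $p_j=Z_j/(4k)$ and $d_j=1$. Condition (1) holds, and $\mathbb Ep_J=1/4$.

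Let $\mathcal E=\{0<Z_J<2k\}$. Each step multiplies the expectation of $\sin(\pi Z_j/(2k))$ by $\cos(\pi/(2k))$, and this sine vanishes at the absorbing states. Since $\cos x\ge e^{-x^2}$ on $[0,1]$,

$$\Pr(\mathcal E)\ge\cos^J\Big(\frac\pi{2k}\Big)\ge e^{-3J/k^2}\ge W^{-1/4}.$$

On $\mathcal E$, the price moves in every block, so $\Gamma=nJ/(4k)$.

Let $f(\xi)=T/2-\mathbb E[\sum_tr_t(x_t)\mid\xi]$, and let $R$ be the learner's worst-case expected regret for window $W$. We have three bounds:

- By (2), $\mathbb Ef\ge-A\sqrt T/4$.
- Always taking the neutral route is $2$-safe, so $f\le A\sqrt T$ everywhere.
- By Lemma 1, $f\le R-nJ/(4k)$ on $\mathcal E$.

Together they give $-A\sqrt T/4\le\Pr(\mathcal E)\big(R-nJ/(4k)\big)+A\sqrt T$. Hence

$$R\ge\frac{nJ}{4k}-2A\sqrt T\,W^{1/4}.$$

Since $k\le2\max\{1,\sqrt{12J/\log W}\}$, the first term is at least $c_1\min\{T,\sqrt{WT\log W}\}$ for a universal $c_1\in(0,1)$. This minimum is at least $\sqrt{WT}$. For $W\ge(4A/c_1)^4$, the subtracted term is therefore at most half of that lower bound. This proves Theorem 3(b). □
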